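\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Improved List-Recoverability of Reed--Solomon Codes in Characteristic Two, with Exact Radii for Short Output Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\kappa_\ell=\frac{\ell\log_2(2\ell)}{2\ell-1}$. We show that for all fixed $\ell$ and $L$, a random Reed--Solomon (RS) code of rate $R$ and large length, over a field of characteristic two and of linear size, is $(1-\eps,\ell,L)$-list-recoverable for every fixed
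\[
\eps>\frac{\ell+\kappa_\ell LR}{L+1}.
\]
In particular, output list size $(1+\delta)\ell/\eps$ is attained at rate $\frac{\delta}{1+\delta}\cdot\frac{\eps}{\kappa_\ell}$. Guo, Li, Shangguan, Tamo, and Wootters had obtained rate $\Omega_\delta\big(\frac{\eps}{\sqrt\ell(\log(1/\eps)+1)}\big)$ over exponentially large fields.

The threshold is \emph{exactly} optimal, among all linear and even all additive codes, when $\ell$ is a power of two, $2\ell-1$ divides $L$, and $\kappa_\ell LR\le\ell/3$. For such $\ell$ and $L=2\ell-1$, it is optimal at every rate for which the radius is positive. To our knowledge, the optimal radius in the presence of errors was previously known in just one nontrivial case with $\ell\ge2$, namely $(\ell,L)=(2,3)$. The case $(\ell,L)=(2,15)$ disproves a conjecture of Chen and Zhang on folded RS codes.

The proof bounds the number of coincidences among a set of codewords by the Hilbert function of that set over $\F_2$, one degree at a time.
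\end{abstract}

\tableofcontents

\section{Introduction}

Given distinct points $\alpha_1,\dots,\alpha_n$ of a finite field $\F_q$ and an integer $1\le k\le n$, the \emph{$[n,k]$ Reed--Solomon (RS) code} is
\[
\big\{(f(\alpha_1),\dots,f(\alpha_n)) : f\in\F_q[Y],\ \deg f<k\big\}.
\]
It is a \emph{random} RS code if $(\alpha_1,\dots,\alpha_n)$ is uniform among the vectors with distinct entries. The \emph{rate} of a code $\cC\subseteq\Sigma^n$ is $\log_{|\Sigma|}|\cC|/n$, which is $k/n$ for an RS code. A code is \emph{additive} if $\Sigma$ is a finite abelian group and $\cC$ is a subgroup of $\Sigma^n$. Linear codes, folded RS codes and multiplicity codes are all additive. Unmarked logarithms are to base $2$.

The \emph{agreement} of a word $c$ with lists $S_1,\dots,S_n\subseteq\Sigma$ is the number of $i$ with $c_i\in S_i$. A code is \emph{$(1-\eps,\ell,L)$-list-recoverable} if, for all lists of size at most $\ell$, at most $L$ codewords have agreement $\eps n$ or more. We call $1-\eps$ the radius. List-decoding is the case $\ell=1$.

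\paragraph{List-Decodability of RS Codes.}
For $\ell=1$ the best trade-off is known exactly. The generalized Singleton bound of Shangguan and Tamo \cite{ST23} says that long codes of rate $R$ need $\eps\ge\frac{1+LR}{L+1}$. Results for RS codes first came within logarithmic factors of this bound \cite{GLSTW}, and then within constant factors \cite{FKS22,GST23}. Brakensiek, Gopi, and Makam \cite{BGM23} finally showed that generic RS codes meet it, and fields of linear size suffice to approach it \cite{GZ23,AGL24}.

\paragraph{List-Recoverability of RS Codes.}
For general $\ell$, output lists cannot be much shorter than $\ell/\eps$, since the $\ell n$ list entries can be shared out among that many arbitrary codewords. Guo, Li, Shangguan, Tamo, and Wootters \cite{GLSTW} showed that RS codes come close to this minimum. Their main theorem gives output list size $(1+\delta)\ell/\eps$ at rate
\begin{equation}\label{eq:old}
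\frac{\delta}{1+\delta}\cdot\frac{\eps}{c\sqrt\ell\,\big(\log\frac1\eps+\log\frac{1+\delta}{\delta}+1\big)},
\end{equation}
where $c$ is an absolute constant, over fields of size exponential in $n$.

The dependence on $\ell$ has since been much improved, notably by Brakensiek, Chen, Dhar, and Zhang \cite{BCDZ26}. It is also known that linearity has a cost: near capacity, linear codes need far longer output lists than unrestricted codes do \cite{CZ25,LMS25,LS25}. For unrestricted codes over large alphabets, the exact threshold is
\begin{equation}\label{eq:nonlinear}
\eps=\frac{\ell+LR}{L+1},
\end{equation}
by a recent theorem of Brakensiek, Chen, Putterman, and Zhang \cite{BCPZ26}. For RS codes, and for linear codes in general, the corresponding formula has been missing.

\paragraph{Motivating question.}
What is the exact analogue of the generalized Singleton bound for list-recovery of RS codes? We study this question in the regime of \cite{GLSTW}, where $L$ is close to $\ell/\eps$.

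\subsection{Contributions}

Our answer is that the rate in \eqref{eq:nonlinear} gets multiplied by
\[
\kappa_\ell:=\frac{\ell\log(2\ell)}{2\ell-1}.
\]
Thus $\kappa_1=1$, $\kappa_2=\frac43$, $\kappa_4=\frac{12}7$, and in general $\kappa_\ell\le1+\frac12\log\ell$.

\paragraph{List-recovery of random RS codes.}
Our main theorem places no restriction on $\ell$ and $L$, but it needs a field of characteristic two.

\begin{theorem}[Main theorem]\label{thm:main}
Let $k\le n$, $\ell$ and $L$ be positive integers, let $\eta\in(0,1)$, and let $q\ge n(2\ell)^{5L/\eta}$ be a power of two. Put
\[
\eps_0=\frac{\ell+\kappa_\ell L\frac{k-1}{n}}{L+1}+\frac{18\log(L+1)}{n}+\eta .
\]
With probability at least $1-2^{-n}$, a random $[n,k]$ RS code over $\F_q$ has the following property: any $L+1$ distinct codewords have average agreement at most $\eps_0n$ with any lists of size at most $\ell$. In particular, the code is $(1-\eps,\ell,L)$-list-recoverable for every $\eps>\eps_0$.
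\end{theorem}

In the parameters of \cite{GLSTW}, the second denominator in \eqref{eq:old} becomes $\kappa_\ell$.

\begin{corollary}\label{cor:main}
Let $\eps\in(0,1]$, $\delta>0$ and $\ell\ge1$. For all sufficiently large $n$ and all $k\ge1$ with
\[
\frac kn\le\frac{\delta}{1+\delta}\cdot\frac{\eps}{\kappa_\ell},
\]
there is a $(1-\eps,\ell,(1+\delta)\ell/\eps)$-list-recoverable $[n,k]$ RS code over a field of characteristic two and size $O_{\eps,\delta,\ell}(n)$.
\end{corollary}

\paragraph{Exact optimality.}
For $R\in(0,1)$, let $\eps_{\rm RS}(R,\ell,L)$ be the infimum of those $\eps$ for which there are arbitrarily long $(1-\eps,\ell,L)$-list-recoverable RS codes of rate at least $R$, over any finite fields. Define $\eps_{\rm add}(R,\ell,L)$ in the same way for additive codes over any alphabets.

\begin{theorem}[The exact threshold]\label{thm:exact}
Let $R\in(0,1)$ and let $\ell,L$ be positive integers.
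\begin{enumerate}
\item[\rm(a)] Let $\ell$ be a power of two. Suppose that $2\ell-1$ divides $L$ and $R\le\frac{\ell}{3\kappa_\ell L}$, or else that $L=2\ell-1$ and $R<\frac1{\log(2\ell)}$. Then
\[
\eps_{\rm RS}(R,\ell,L)=\eps_{\rm add}(R,\ell,L)=\frac{\ell+\kappa_\ell LR}{L+1}.
\]
\item[\rm(b)] Let $\ell$ be arbitrary, and let $\ell'$ be the largest power of two with $\ell'\le\ell$. If $L\ge4\ell$ and $R\le\frac{\ell}{10\kappa_\ell L}$, then
\[
\frac{\ell+\kappa_{\ell'}(L-2\ell)R}{L+1}\le\eps_{\rm add}(R,\ell,L)\le\eps_{\rm RS}(R,\ell,L)\le\frac{\ell+\kappa_\ell LR}{L+1}.
\]
\end{enumerate}
\end{theorem}

At the threshold, the first rate condition in (a) says that $L+1\le\frac43\cdot\frac\ell\eps$. Since $L$ may be large, this includes radii arbitrarily close to $1$. Letting $L$ grow also shows that, when $\ell$ is a power of two, Corollary~\ref{cor:main} is false with any smaller number in place of $\kappa_\ell$. For $L=2\ell-1$, part (a) gives the optimal radius $\frac12\big(1-R\log(2\ell)\big)$. In (b) we have $\kappa_{\ell'}\ge\kappa_\ell-1$, so the coefficients of $R$ on the two sides agree up to a factor $1+O\big(\frac1{\log(2\ell)}+\frac\ell L\big)$.

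\paragraph{A counterexample to a conjecture of Chen and Zhang.}
For $L+1=\ell^a$, Chen and Zhang conjectured that folded RS codes with a large folding parameter approach the radius $\frac{L+1-\ell}{L+1}\big(1-\frac{aR}{a-1}\big)$; see \cite[Conjecture~3.6]{CZ25}, restated as \cite[Conjecture~1.1]{CCSZ26}. For $\ell=2$ and $a=4$ this is $\frac78-\frac76R$. By Theorem~\ref{thm:exact}(a), for $0<R\le\frac1{30}$ the optimal radius of additive codes is $\frac78-\frac54R$, which is smaller. So the conjecture fails for these parameters.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{List-recovery of RS codes from radius $1-\eps$, for fixed $\ell,\eps,\delta$ and large $n$. The bounds in the last column hide a dependence on $\ell,\eps,\delta$.}\label{tab}
\begin{tabular}{|l||c|c|c|}
\hline
 & List size $L$ & Rate $R$ & Field size $q$\\
\hline\hline
\cite{GLSTW} & $(1+\delta)\ell/\eps$ & $\Omega_\delta\big(\frac{\eps}{\sqrt\ell(\log(1/\eps)+1)}\big)$ & $2^{O(n)}$\\
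\hline
\cite{LS25} & $(\ell/\eps)^{O(\ell/\eps)}$ & $\eps/2$ & $O(n)$\\
\hline
\cite{BCDZ26} & $(\ell/\eps)^{O(1)}$ & $\eps/2$ & $O(n)$\\
\hline
Implicit in \cite{BCDZ26} & $O(\ell/\eps)$ & $\Omega\big(\frac{\eps}{\log(2\ell/\eps)}\big)$ & $O(n)$\\
\hline
Corollary~\ref{cor:main} & $(1+\delta)\ell/\eps$ & $\frac{\delta}{1+\delta}\cdot\frac{\eps}{\kappa_\ell}$ & $O(n)$, $q$ even\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Table~\ref{tab} compares our result with earlier bounds.

\paragraph{List-recovery of RS codes.}
Lund and Potukuchi \cite{LP20} were the first to pass the Johnson bound for list-recovery, followed by \cite{GLSTW,GST23}. Levi, Mosheiff, and Shagrithaya \cite{LMS25} proved that random RS codes and random linear codes have the same thresholds when the list sizes are constant. The results of \cite{LS25,BCDZ26} reach RS codes through this equivalence.

The closest work is \cite{BCDZ26}. It uses an entropic Brascamp--Lieb inequality to obtain list size $(\ell/\eps)^{O(\eps/(\eps-R))}$ at every rate $R<\eps$. Applying the same inequality at lower rates gives the fourth row of Table~\ref{tab}. Those results hold in every characteristic and extend to capacity, which ours do not. In the regime of short output lists, Theorem~\ref{thm:main} removes the dependence on $\log(1/\eps)$ and identifies the right constant.

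\paragraph{Exact trade-offs.}
The Chen--Zhang conjecture was proved for $(\ell,L)=(2,3)$ in \cite{CZ25}. At radius zero it was proved in \cite{CCSZ26} for $\ell=2$ and in \cite{BCDZ26} for all $\ell$. As noted in \cite[Remark~1.7]{BCDZ26}, the entropy argument is not tight once errors are allowed, even for $(\ell,L)=(2,3)$. That case is the smallest instance of Theorem~\ref{thm:exact}(a) with $\ell\ge2$.

\paragraph{Long input lists.}
Hair and Sahai \cite{HS26} obtain list size $(1+\delta)\ell/\eps$ for random linear codes of fixed dimension over large prime fields, for $\ell$ up to $2^{\Omega(n/\log n)}$. Theorem~\ref{thm:main} also allows $\ell$ to grow with $n$, because its error term is only logarithmic in $L$.

\subsection{Technical Overview}

As in \cite{ST23,GLSTW}, we first treat the evaluation points as variables $x_1,\dots,x_n$. Let $X$ be a set of $t=L+1$ polynomials, and let $X_i$ consist of those whose value at $x_i$ lies in the $i$-th list. The total agreement $\sum_i|X_i|$ can exceed $\ell n$ only because of \emph{collisions}, in which several members of $X_i$ take the same value. We must show that there are at most about $\kappa_\ell k(t-1)$ collisions.

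\paragraph{Where the constant comes from.}
Let $\ell=2^{r-1}$. Take $r$ codewords that vanish on disjoint blocks of $k-1$ coordinates, and form the cube of their $2\ell$ subset sums. On each block, the cube collapses in pairs onto $\ell$ values. This gives $r\ell(k-1)=\kappa_\ell(k-1)(2\ell-1)$ collisions. Boxes of codewords are the standard obstruction to list-recovery \cite{CZ25,LS25,HS26}. Our converse strings many such cubes together at their corners.

\paragraph{Hilbert functions.}
Regard $X$ as a subset of a vector space over $\F_2$, and filter the functions on $X$ by their degree. If $h_j$ dimensions appear in degree $j$, then $\sum_{j\ge1}h_j=t-1$. For each $j$ we build a nonzero univariate determinant of degree at most $(k-1)jh_j$. Each collision corresponds to a standard monomial of some $X_i$, and a monomial of degree $j$ forces a zero of the $j$-th determinant. So, if each collision is given weight about $1/j$, the total weight is at most about $k(t-1)$.

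For $j=1$, this count of zeros parallels the Wronskian argument of Guruswami and Kopparty \cite{GK16}. Passing to products of linear forms is in the spirit of the determinant method \cite{BP89}, and of the tensor product theorem for filtered vector spaces \cite{FW94}.

\paragraph{Down-closed families.}
Over $\F_2$, standard monomials are multilinear. The monomials attached to one coordinate split into down-closed set families with at most $\ell$ members each. Over such a family, the average of $1/(|S|+1)$ is at least $1/\kappa_\ell$, with equality for a cube of size $\ell$. This weighting is the one in Frankl's theorem on traces of set families \cite{Fra83}.

\paragraph{Moving the evaluation points.}
An RS code has no folding to supply the columns of a Wronskian. We obtain them by moving the generic points $x_i$, and a column loses its zero at every point that was moved. (Deforming generic marked points is also a tool in the study of vector bundles on curves \cite{LL24}.) Lemma~\ref{lem:merge} shows that moving $2\log t$ points per column is enough, whatever the degree $j$. It is a relative of low-support rank concentration in polynomial identity testing \cite{ASS13,FSS13}.

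\paragraph{Organization.}
Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:hilbert} proves the inequality for a single degree. Section~\ref{sec:main} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, and Section~\ref{sec:converse} proves Theorem~\ref{thm:exact}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $H$ denotes Shannon entropy in bits. Let $\K=\F_2(x_1,\dots,x_n)$ be the field of rational functions in $n$ variables. For $f\in\K[Y]$ put $\pi_i(f)=f(x_i)$.

\subsection{Standard Monomials}

Let $B\subseteq\F_q^N$, and fix a monomial order. A monomial is \emph{standard} for $B$ if, as a function on $B$, it is not a linear combination of smaller monomials. We use the following well-known properties; see, for example, \cite{GH00}.

\begin{fact}\label{fact:standard}
{\rm(i)} The standard monomials form a basis of the functions $B\to\F_q$, so there are $|B|$ of them. On $B$, every other monomial is a linear combination of smaller standard monomials.

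{\rm(ii)} Every divisor of a standard monomial is standard.

{\rm(iii)} No standard monomial is divisible by the leading monomial of a nonzero polynomial that vanishes on $B$. In particular, all exponents of a standard monomial are less than $q$.
\end{fact}

Part (i) holds because every function on $B$ is a polynomial and the monomials are well-ordered. Parts (ii) and (iii) hold because the order respects multiplication.

\subsection{The Constant $\kappa_\ell$}

Direct integration gives
\begin{equation}\label{eq:integral}
\frac1{\kappa_\ell}=\int_0^1\Big(\frac{1+y}2\Big)^{\log\ell}dy ,
\end{equation}
so $\kappa_\ell$ increases with $\ell$. For every positive integer $\ell$ we have
\begin{equation}\label{eq:kappa}
\tfrac12+\tfrac12\log\ell\le\kappa_\ell\le1+\tfrac12\log\ell
\qquad\text{and}\qquad
\kappa_\ell\ge1+\tfrac13\log\ell .
\end{equation}
The first inequality is clear from the definition. The second follows from \eqref{eq:integral} and $\frac{1+y}2\ge\sqrt y$. The third rearranges to $\ell^{\ell+1}\ge8^{\ell-1}$, which is clear for $\ell\ge8$ and is checked directly for $\ell\le7$.

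\section{Connection to Hilbert Functions and an Intermediate Result}\label{sec:hilbert}

Throughout this section, $X\subseteq\F_2[x_1,\dots,x_n][Y]$ is a set of $t\ge2$ polynomials of degree less than $k$ in $Y$, and $X_1,\dots,X_n$ are arbitrary subsets of $X$. Put
\[
w=2\log t .
\]
Let $V$ be the $\F_2$-span of $X$. Let $A_j$ be the space of functions $X\to\F_2$ that are restrictions of polynomials of degree at most $j$ on the vector space $V$. Put $h_j=\dim(A_j/A_{j-1})$ for $j\ge1$. The space $A_0$ consists of the constants, and $A_j$ contains all functions when $j$ is large. Hence
\begin{equation}\label{eq:hilbert}
\sum_{j\ge1}h_j=t-1 .
\end{equation}

For each $i\in[n]$, choose linear coordinates $(u,v)=(u_1,u_2,\dots,v_1,v_2,\dots)$ on $V$, depending on $i$, such that
\[
V\cap\ker\pi_i=\{u=0\}.
\]
For a monomial $m$ in these coordinates, let $b(m)$ be its degree in the $v$-variables. Order the monomials first by total degree, then by $b$, and then lexicographically. Let $\cD_i$ be the set of standard monomials of $X_i$ for this order.

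\begin{theorem}\label{thm:degree}
For every integer $j\ge1$ and every real $\tau>0$,
\[
\sum_{i=1}^n\ \sum_{\substack{m\in\cD_i\\ \deg m=j}}\min\{b(m),\tau\}\ \le\ \big((k-1)j+\tau w\big)\,h_j .
\]
\end{theorem}

The main tool is a lemma about sums of few products. Let $z^{(0)},\dots,z^{(j)}$ be disjoint tuples of variables with a common finite index set. To \emph{merge} an index $i$ is to substitute $z_i^{(0)}$ for each of $z_i^{(1)},\dots,z_i^{(j)}$.

\begin{lemma}\label{lem:merge}
Let $T=\sum_{a=1}^t\prod_{p=0}^jg_{a,p}(z^{(p)})$, where the $g_{a,p}$ are polynomials over a field, and suppose that $T\ne0$. Then there is a set $I$ of at most $2\log t$ indices such that $T$ stays nonzero when all indices outside $I$ are merged.
\end{lemma}

\begin{proof}
Choose an inclusion-minimal set $I$ such that $T$ stays nonzero when the indices outside $I$ are merged. Merge them, and adjoin the merged variables to the ground field. Now $T$ is a nonzero polynomial of the same form, with index set $I$, and merging any one index makes it zero. We show that $t\ge2^{|I|/2}$.

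Identify a monomial with its array of exponents $E=(E_i^{(p)})$, and call $\big(\sum_pE_i^{(p)}\big)_{i\in I}$ its degree vector. Let $d$ be the lexicographically largest degree vector occurring in $T$. Let $\cE$ be the set of monomials of $T$ with degree vector $d$. Write $E_{-i}$ for the array $E$ without its entries of index $i$. Merging $i$ cancels every $E\in\cE$, so there is another $E'\in\cE$ with $E'_{-i}=E_{-i}$.

For $J\subseteq\{0,\dots,j\}$ put $\sigma_i^J(E)=\sum_{p\in J}E_i^{(p)}$ and $\sigma^J=(\sigma_i^J)_{i\in I}$. Fix $i\in I$. Choose $E$ uniformly from $\cE$, and then choose $E'$ uniformly among the other members of $\cE$ with $E'_{-i}=E_{-i}$. The unordered pair $\{E,E'\}$ determines $E_{-i}$. Given this pair, $E$ is equally likely to be either member. Therefore, for each fixed $J$,
\[
H\big(\sigma_i^J(E)\mid E_{-i}\big)\ge H\big(\sigma_i^J(E)\mid\{E,E'\}\big)=\Pr\big[\sigma_i^J(E)\ne\sigma_i^J(E')\big].
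\]
Two distinct integer vectors have different sums over at least half of all subsets $J$. So the right side is at least $\frac12$ on average over $J$. Since $E_{-i}$ determines $\sigma_{i'}^J(E)$ for all $i'\ne i$, the chain rule gives
\[
H\big(\sigma^J(E)\big)\ge\sum_{i\in I}H\big(\sigma_i^J(E)\mid E_{-i}\big).
\]
Hence there is a $J$ with $H(\sigma^J(E))\ge|I|/2$. For this $J$ we can pick $E^1,\dots,E^N\in\cE$, with $N\ge2^{|I|/2}$, such that $\sigma^J(E^1)<\dots<\sigma^J(E^N)$ lexicographically.

Form the $N\times N$ matrix whose $(\mu,\nu)$ entry is the coefficient in $T$ of the monomial that agrees with $E^\mu$ on the tuples $z^{(p)}$ with $p\in J$, and with $E^\nu$ on the other tuples. That monomial has degree vector $d+\sigma^J(E^\mu)-\sigma^J(E^\nu)$, which exceeds $d$ when $\mu>\nu$. So the matrix is triangular, and its diagonal entries are nonzero. Each of the $t$ products in $T$ contributes a matrix of rank at most one. Thus $N\le t$.
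\end{proof}

Next we define the columns of our determinants. For $f\in V$, written as $f(x_1,\dots,x_n;Y)$, let
\[
\tilde f(z_0,\dots,z_n)=f(z_0+z_1,\dots,z_0+z_n;\,z_0).
\]
This is an invertible change of variables, with $z_0=Y$ and $z_i=Y+x_i$. In particular, $z_i$ divides $\tilde f$ whenever $\pi_i(f)=0$.

Let $\Omega=\F_2(\xi_0,\dots,\xi_n)$, where the $\xi_i$ are new variables. For $c=(c_0,\dots,c_n)\in\Omega^{n+1}$, define an $\F_2$-linear map $F_c:V\to\Omega[Y]$ by
\[
F_c(f)=\tilde f(c_0+Y,\dots,c_n+Y)=f(c_0+c_1,\dots,c_0+c_n;\,c_0+Y).
\]
The second expression shows that $\deg F_c(f)\le k-1$. The first shows that, for $i\in[n]$,
\begin{equation}\label{eq:divisible}
\text{if } c_i=\xi_i \text{ and } \pi_i(f)=0,\text{ then } Y+\xi_i \text{ divides } F_c(f).
\end{equation}
For a tuple $\mathbf c=(c^{(1)},\dots,c^{(j)})$ of such vectors, the product $P_{\mathbf c}=F_{c^{(1)}}\cdots F_{c^{(j)}}$ is a form of degree $j$ on $V$. Its coefficients lie in $\Omega[Y]$ and have degree at most $(k-1)j$. By restriction to $X$, we regard it as an element of $A_j\otimes\Omega[Y]$. We say that $\mathbf c$ \emph{moves} the index $i$ if $c^{(p)}_i\ne\xi_i$ for some $p$.

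\begin{claim}\label{claim:span}
The functions $P_{\mathbf c}|_{Y=0}$, for the tuples $\mathbf c$ that move at most $w$ indices, span $(A_j/A_{j-1})\otimes\Omega$.
\end{claim}

\begin{proof}
The products of $j$ linear forms on $V$ span $A_j/A_{j-1}$. So it is enough to show that a vector $\theta\in\Omega^X$ orthogonal to all the stated functions is orthogonal to every such product. After scaling, we may assume that each entry $\theta_f$ is a polynomial in $\xi=(\xi_0,\dots,\xi_n)$. Consider the polynomial
\[
T=\sum_{f\in X}\theta_f(z^{(0)})\,\tilde f(z^{(1)})\cdots\tilde f(z^{(j)})
\]
over $\F_2$. Suppose that $T\ne0$. Take $I$ from Lemma~\ref{lem:merge}, merge the indices outside $I$, and rename $z^{(0)}$ as $\xi$. The result is a nonzero polynomial over $\Omega$ in the variables $z_i^{(p)}$ with $i\in I$ and $p\ge1$. As $\Omega$ is infinite, it is nonzero at some point. This gives a tuple $\mathbf c$ that moves only indices of $I$ and has $\sum_f\theta_fP_{\mathbf c}(f)|_{Y=0}\ne0$, contrary to the choice of $\theta$.

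So $T=0$. Extract the coefficient of a monomial in $z^{(1)},\dots,z^{(j)}$. We obtain
\[
\sum_{f\in X}\theta_f\,\gamma_1(f)\cdots\gamma_j(f)=0
\]
whenever each $\gamma_p$ is a linear form that reads off one coefficient of $\tilde f$. These forms span the dual of $V$, and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:degree}}]
Write $h=h_j$. By Claim~\ref{claim:span}, there are tuples $\mathbf c_1,\dots,\mathbf c_h$, each moving at most $w$ indices, such that the $P_{\mathbf c_\nu}|_{Y=0}$ form a basis of $(A_j/A_{j-1})\otimes\Omega$. Take a basis $\lambda_1,\dots,\lambda_h$ of the dual of $A_j/A_{j-1}$ over $\F_2$, extend scalars, and put
\[
W(Y)=\det\big(\lambda_\mu(P_{\mathbf c_\nu})\big)_{\mu,\nu\in[h]}\in\Omega[Y].
\]
(If $h=0$, then $W=1$.) We have $W(0)\ne0$ and $\deg W\le(k-1)jh$. Invertible matrices over $\F_2$ have determinant $1$, so $W$ does not depend on the choice of $\lambda_1,\dots,\lambda_h$.

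Fix $i\in[n]$, and use the coordinates $(u,v)$ chosen for $i$. For $m\in\cD_i$ of degree $j$, let $\lambda_m$ be the functional that restricts a function to $X_i$, expands it in standard monomials, and returns the coefficient of $m$. By Fact~\ref{fact:standard}(i), $\lambda_m$ vanishes on every monomial smaller than $m$. In particular, it vanishes on $A_{j-1}$. The $\lambda_m$ are linearly independent on $A_j$, because they are dual to the standard monomials of degree $j$. We may therefore compute $W$ with a basis that contains all of them.

Suppose that $\mathbf c_\nu$ does not move $i$. By \eqref{eq:divisible}, in each linear factor of $P_{\mathbf c_\nu}$ the coefficients of the $v$-variables are divisible by $Y+\xi_i$. So in the form $P_{\mathbf c_\nu}$, the coefficient of each monomial $m'$ is divisible by $(Y+\xi_i)^{b(m')}$. The monomials $m'$ of degree $j$ with $b(m')<b(m)$ are smaller than $m$, and $\lambda_m$ vanishes on them. Hence
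\[
(Y+\xi_i)^{b(m)}\quad\text{divides}\quad\lambda_m(P_{\mathbf c_\nu}).
\]
Let $r_i$ be the number of $\nu$ for which $\mathbf c_\nu$ moves $i$. In each term of the expansion of the determinant, at most $r_i$ of the rows $\lambda_m$ are matched with these columns. It follows that $W$ vanishes at $\xi_i$ to order at least
\[
\sum_{m\in\cD_i,\ \deg m=j}\min\{b(m),\tau\}\ -\ \tau r_i .
\]
The points $\xi_1,\dots,\xi_n$ are distinct, so these orders add up to at most $(k-1)jh$. Since $\sum_ir_i\le wh$, the theorem follows.
\end{proof}

\section{List-Recovery of RS Codes: Proof of the Main Theorem}\label{sec:main}

We first prove the following bound on collisions at generic evaluation points, and then transfer it to finite fields.

\begin{theorem}\label{thm:generic}
Let $X\subseteq\K[Y]$ be a set of $t\ge2$ polynomials of degree less than $k$. Let $X_1,\dots,X_n\subseteq X$ satisfy $|\pi_i(X_i)|\le\ell$ for all $i$. Then
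\[
\sum_{i=1}^n\big(|X_i|-|\pi_i(X_i)|\big)\le(t-1)\big(\kappa_\ell(k-1)+18\log t\big).
\]
\end{theorem}

\subsection{A Combinatorial Lemma}

A family of finite sets is \emph{down-closed} if it contains all subsets of its members. The next lemma is proved in Section~\ref{sec:downproof}. For $\beta=0$ and $\ell$ a power of two, it is essentially the estimate behind Frankl's theorem \cite{Fra83}. The parameter $\beta$ accounts for the cost of moving evaluation points.

\begin{lemma}\label{lem:down}
If $\cD$ is a down-closed family with $1\le|\cD|\le\ell$, and $\beta\ge0$, then
\[
\frac1{|\cD|}\sum_{S\in\cD}\frac1{|S|+1+\beta}\ge\frac1{\kappa_\ell+3\beta}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:generic}}

If $k=1$, the left side is zero, so assume $k\ge2$. Multiplying all members of $X$ by a common denominator, we may assume that we are in the setting of Section~\ref{sec:hilbert}. Write $\kappa=\kappa_\ell$.

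For $j\ge1$ put $\tau_j=\max\{3,j/\kappa\}$. Give each $m\in\cD_i$ of degree $j\ge1$ the weight
\[
\omega(m)=\frac{\min\{b(m),\tau_j\}}{(k-1)j+\tau_jw}.
\]
Let $\cD_i^+=\{m\in\cD_i:b(m)\ge1\}$. Apply Theorem~\ref{thm:degree} with $\tau=\tau_j$, divide by $(k-1)j+\tau_jw$, and sum over $j$. By \eqref{eq:hilbert},
\begin{equation}\label{eq:budget}
\sum_{i=1}^n\sum_{m\in\cD_i^+}\omega(m)\le t-1 .
\end{equation}

Fix $i$. The standard monomials with $b(m)=0$ are linearly independent functions on $X_i$, and their values at $f$ depend only on $\pi_i(f)$. So there are at most $|\pi_i(X_i)|\le\ell$ of them, and
\begin{equation}\label{eq:count}
|\cD_i^+|\ge|X_i|-|\pi_i(X_i)| .
\end{equation}

Partition $\cD_i^+$ into classes, putting two monomials in the same class if they have the same $v$-part. Standard monomials over $\F_2$ are multilinear, so the $u$-parts in one class may be regarded as sets of variables. By Fact~\ref{fact:standard}(ii) they form a down-closed family $\cD$, and each of them is itself standard. Hence $|\cD|\le\ell$, and every $S\in\cD$ has $|S|\le\log\ell$.

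We claim that the average weight in each class is at least $1/(\kappa(k-1)+9w)$. Let $b$ be the degree of the common $v$-part. The member $m$ with $u$-part $S$ has degree $j=|S|+b$.

First let $b\ge3$. By \eqref{eq:kappa}, $j\le b(1+\frac13\log\ell)\le b\kappa$. Thus $\tau_j\le b$, and
\[
\omega(m)=\frac1{(k-1)j/\tau_j+w}\ge\frac1{\kappa(k-1)+w}.
\]
Now let $b\in\{1,2\}$. By \eqref{eq:kappa}, $j\le\log\ell+2\le3\kappa$. Thus $\tau_j=3$, and
\[
\omega(m)=\frac{b}{(k-1)(|S|+b)+3w}\ge\frac1{(k-1)(|S|+1)+3w}.
\]
In this case the claim is Lemma~\ref{lem:down} with $\beta=3w/(k-1)$.

The claim and \eqref{eq:budget} give $\sum_i|\cD_i^+|\le(t-1)(\kappa(k-1)+9w)$. Since $9w=18\log t$, the theorem follows from \eqref{eq:count}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We encode a violation by a linear system, much as the intersection matrices of \cite{ST23,GLSTW} do. The idea of giving up $\eta n$ coordinates in return for a small field is from \cite{GZ23,AGL24}. We carry it out by counting standard monomials.

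Let $t=L+1$ and $s=\lfloor\eta n\rfloor$, so that $s<n$. A \emph{pattern} is a map $\chi:[n]\times[t]\to\{0,1,\dots,\ell\}$. It is \emph{heavy} if it has more than $\eps_0nt$ nonzero entries. A \emph{solution} of $\chi$ at $\alpha=(\alpha_1,\dots,\alpha_n)$ is a tuple $(f_1,\dots,f_t)$ of polynomials of degree less than $k$ such that
\[
f_a(\alpha_i)=f_{a'}(\alpha_i)\qquad\text{whenever }\chi(i,a)=\chi(i,a')\ne0 .
\]
Let $B_\chi\subseteq\F_q^n$ be the set of $\alpha$ at which $\chi$ has a solution with $f_1,\dots,f_t$ distinct. Suppose the conclusion of the theorem fails for the evaluation vector $\alpha$. Record the position of the $i$-th symbol of the $a$-th codeword in the $i$-th list, writing $0$ if it is absent. This gives a heavy pattern $\chi$ with $\alpha\in B_\chi$.

\begin{claim}\label{claim:poly}
Let $\chi$ be heavy, and let $I\subseteq[n]$ have size at most $s$. There is a nonzero polynomial $P_I\in\F_2[x_i:i\notin I]$, of degree at most $kL$ in each variable, that vanishes on $B_\chi$.
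\end{claim}

\begin{proof}
Let $\chi'$ be obtained from $\chi$ by setting the entries with $i\in I$ to zero. It has more than
\[
(\eps_0-\eta)nt\ge\ell n+(t-1)\big(\kappa_\ell(k-1)+18\log t\big)
\]
nonzero entries. So no solution of $\chi'$ at $x=(x_1,\dots,x_n)$ over $\K$ consists of distinct polynomials: the sets $X_i=\{f_a:\chi'(i,a)\ne0\}$ would contradict Theorem~\ref{thm:generic}.

The solutions at $x$ form the kernel of a matrix $M(x)$ that acts on the $tk$ coefficients. We can choose $M(x)$ to have at most $L$ rows for each $i\notin I$, each row expressing one equation $f_a(x_i)=f_{a'}(x_i)$. A vector space over the infinite field $\K$ is not a finite union of proper subspaces. Hence there is a single pair $a\ne a'$ such that $f_a=f_{a'}$ on the whole kernel. Let $M^+(x)$ be $M(x)$ together with the $k$ rows that express $f_a=f_{a'}$. The two matrices have the same rank $\rho$ over $\K$.

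Let $P_I$ be a nonzero $\rho\times\rho$ minor of $M(x)$. It has the stated variables and degrees. If $P_I(\alpha)\ne0$, then
\[
\rho\le\operatorname{rank}M(\alpha)\le\operatorname{rank}M^+(\alpha)\le\rho .
\]
So every solution of $\chi'$ at $\alpha$ has $f_a=f_{a'}$, and $\alpha\notin B_\chi$.
\end{proof}

Fix a heavy pattern $\chi$ and any monomial order. Every standard monomial of $B_\chi$ has at least $s+1$ exponents smaller than $kL$. Otherwise, let $I$ be the set of positions of such exponents. The leading monomial of $P_I$ would then divide the standard monomial, contrary to Fact~\ref{fact:standard}(iii). As all exponents are less than $q$, we obtain
\[
|B_\chi|\le\binom n{s+1}(kL)^{s+1}q^{n-s-1}\le2^nq^n\Big(\frac{kL}q\Big)^{s+1}.
\]
There are at most $(\ell+1)^{tn}$ patterns. Since $q\ge2n$, at least $(q/2)^n$ vectors have distinct entries. Also $L\le2^{L-1}$ and $k\le n$, so $kL/q\le(2\ell)^{-(4L+1)/\eta}$. Using $s+1>\eta n$, the probability of failure is at most
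\[
(\ell+1)^{tn}\,4^n\Big(\frac{kL}q\Big)^{s+1}\le(2\ell)^{(L+3)n-(4L+1)n}\le2^{-n}.
\]
This proves Theorem~\ref{thm:main}. \qed

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
Put $L=\lfloor(1+\delta)\ell/\eps\rfloor$ and $\gamma=\frac{\delta\eps}{1+\delta}$. Then $\frac\ell{L+1}<\eps-\gamma$ and $\kappa_\ell\frac{k-1}n\le\gamma$. So the first term of $\eps_0$ is less than $\eps-\frac\gamma{L+1}$. Take $\eta=\frac\gamma{2(L+1)}$ and $n\ge18\log(L+1)/\eta$. Then $\eps_0<\eps$, and we apply Theorem~\ref{thm:main} with the smallest admissible $q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:down}}\label{sec:downproof}

Fix $y\in(0,1]$ and put $e=\log(1+y)\in(0,1]$. We first show, by induction on $|\cD|$, that
\begin{equation}\label{eq:gen}
\sum_{S\in\cD}y^{|S|}\ge|\cD|^{e}.
\end{equation}
This is an equality for $\cD=\{\emptyset\}$. Otherwise pick an element $z$ of some member of $\cD$, and put
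\[
\cD'=\{S\in\cD:z\notin S\},\qquad\cD''=\{S\setminus\{z\}:z\in S\in\cD\}.
\]
Both families are nonempty and down-closed, and their sizes satisfy $N'\ge N''$. By induction, the left side of \eqref{eq:gen} is at least $(N')^e+y(N'')^e$. By concavity,
\[
(N'+N'')^e-(N')^e\le(2N'')^e-(N'')^e=y(N'')^e,
\]
and \eqref{eq:gen} follows.

Let $\phi(\beta)$ be the average in the statement of the lemma. We have $|\cD|^{e-1}\ge\ell^{e-1}=\big(\frac{1+y}2\big)^{\log\ell}$. So multiplying \eqref{eq:gen} by $y^\beta/|\cD|$ and integrating gives
\[
\phi(\beta)\ge\int_0^1y^\beta\Big(\frac{1+y}2\Big)^{\log\ell}dy .
\]
By \eqref{eq:integral}, $\phi(0)\ge1/\kappa_\ell$. From $\frac{1+y}2\ge\sqrt y$ and \eqref{eq:kappa}, we also get
\[
\phi(\beta)\ge\frac1{\beta+1+\frac12\log\ell}\ge\frac1{\kappa_\ell+\frac12+\beta}.
\]
This proves the lemma for $\beta\ge\frac14$. Now let $\beta<\frac14$. For every $Z\ge1$,
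\[
\frac1{Z+\beta}\ge\frac1Z-\frac\beta{Z^2}\ge\frac1Z-\frac{2\beta}{Z(Z+1)}=\frac{1-2\beta}Z+\frac{2\beta}{Z+1}.
\]
Put $Z=|S|+1$, average over $\cD$, and use the convexity of the reciprocal:
\[
\phi(\beta)\ge(1-2\beta)\phi(0)+2\beta\,\phi(1)\ge\frac{1-2\beta}{\kappa_\ell}+\frac{2\beta}{\kappa_\ell+\frac32}\ge\frac1{\kappa_\ell+3\beta}.
\]
This completes the proof. \qed

\section{Optimality: Proof of Theorem~\ref{thm:exact}}\label{sec:converse}

In this section $\ell'=2^{r-1}$ is the largest power of two with $\ell'\le\ell$, and $s=\lfloor L/(2\ell'-1)\rfloor$. By the definition of $\kappa_{\ell'}$,
\begin{equation}\label{eq:cubes}
\ell'sr=\kappa_{\ell'}\cdot s(2\ell'-1).
\end{equation}
We build a chain of $s$ cubes of dimension $r$. The coordinates that the cubes do not use are shared out cyclically, as in \cite{CCSZ26,HS26}.

\begin{proposition}\label{prop:chain}
Let $\cC\subseteq\Sigma^n$ be additive, and let $d\ge0$ be an integer with $|\cC|>L^2|\Sigma|^d$. Put
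\[
n_0=srd,\qquad a^*=\frac{\ell n+\ell'n_0}{L+1}.
\]
Assume one of the following:
\begin{enumerate}
\item[\rm(i)] $s\ge2$ and $2rd\le a^*\le n-n_0$;
\item[\rm(ii)] $\ell=\ell'$, $L=2\ell-1$ and $n_0\le n$.
\end{enumerate}
Then there are lists of size at most $\ell$ with which $L+1$ distinct codewords each have agreement at least $\lfloor a^*\rfloor$.
\end{proposition}

\begin{proof}
Choose disjoint blocks $B_{p,e}\subseteq[n]$ of size $d$, for $p\in[s]$ and $e\in[r]$. The codewords that vanish on $B_{p,e}$ form a subgroup with more than $L^2$ elements. Pick $g_{p,e}$ uniformly from this subgroup, independently for all $p,e$. Put $o_1=0$ and $o_{p+1}=o_p+\sum_eg_{p,e}$, and define the cubes
\[
Q_p=\Big\{o_p+\sum_{e\in J}g_{p,e}:J\subseteq[r]\Big\},\qquad p\in[s].
\]
Call $o_p$ and $o_{p+1}$ the \emph{ends} of $Q_p$. As formal sums, consecutive cubes share one end and there are no other overlaps. So the cubes have $s(2\ell'-1)+1$ vertices in all. Add independent uniform codewords until there are $L+1$. The difference of any two of these involves one of the random codewords with coefficient $\pm1$, so it is zero with probability less than $1/L^2$. As $\binom{L+1}2\le L^2$, we can fix an outcome in which all $L+1$ codewords are distinct.

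At a coordinate in $B_{p,e}$, the $2\ell'$ vertices of $Q_p$ take at most $\ell'$ values. Put these values in the list, and credit each vertex with one agreement. If $\ell>\ell'$, we are in case (i). Then we also fix $\ell-\ell'$ vertices, other than the ends, of the next cube in cyclic order. There are enough of them, since $\ell-\ell'\le2\ell'-2$. Put their symbols in the list, and credit them as well.

So far we have given out $(\ell+\ell')n_0$ credits. In case (i), each codeword has at most $2rd\le\lfloor a^*\rfloor$ of them. In case (ii), each has exactly $n_0$, and $a^*=(n+n_0)/2$. In both cases, the number of further agreements that a codeword needs to reach $\lfloor a^*\rfloor$ lies between $0$ and $n-n_0$. These numbers add up to at most
\[
(L+1)a^*-(\ell+\ell')n_0=\ell(n-n_0).
\]
Write the $n-n_0$ unused coordinates in a row, and repeat the row $\ell$ times. Give the codewords consecutive segments of the lengths they need. No segment contains a coordinate twice, and each coordinate goes to at most $\ell$ codewords. The symbols of those codewords form its list.
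\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
RS codes are additive, so $\eps_{\rm add}\le\eps_{\rm RS}$. Theorem~\ref{thm:main}, with $k=\lceil Rn\rceil$, small $\eta$ and large $n$, gives $\eps_{\rm RS}\le\frac{\ell+\kappa_\ell LR}{L+1}$.

For the lower bounds, let $\cC$ be an additive code of rate at least $R$ and large length $n$. Put $d=\lfloor Rn-2\log L\rfloor-1$, so that $|\cC|>L^2|\Sigma|^d$. By \eqref{eq:cubes},
\begin{equation}\label{eq:limit}
\frac{n_0}n\le\frac{\kappa_{\ell'}LR}{\ell'}
\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{\lfloor a^*\rfloor}n=\frac{\ell+\kappa_{\ell'}\,s(2\ell'-1)R}{L+1}.
\end{equation}
In (a) we have $s(2\ell'-1)=L$, and in (b) we have $s(2\ell'-1)\ge L-2\ell$. So it remains to check the hypotheses of Proposition~\ref{prop:chain}.

If $L=2\ell-1$ in (a), then $R<1/r$ and (ii) holds. In all other cases $s\ge2$. In (a), we have $n_0\le n/3$ by \eqref{eq:limit}, and $L+1\le2s\ell$. Hence
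\[
a^*\ge\frac{n+n_0}{2s}\ge\frac{2n_0}s=2rd .
\]
In (b), we have $n_0\le n/5$ by \eqref{eq:limit}, since $\kappa_{\ell'}\le\kappa_\ell$ and $\ell<2\ell'$. Also $L+1\le(s+1)(2\ell'-1)\le3s\ell'$. Hence
\[
a^*\ge\frac{n+n_0}{3s}\ge\frac{2n_0}s=2rd .
\]
In both cases $L+1\ge2\ell$ and $n_0\le n/3$, so $a^*\le(n+n_0)/2\le n-n_0$. Thus (i) holds.
\end{proof}

\begin{remark}
For an $[n,k]$ linear code over a field with more than $L^2$ elements, Proposition~\ref{prop:chain} allows $d=k-1$. Under the hypotheses of Theorem~\ref{thm:exact}(a), with $R=k/n$, the number $a^*/n$ is then exactly the first term of $\eps_0$. So Theorem~\ref{thm:main} is optimal to within $18\log(L+1)+\eta n+1$ coordinates of agreement, even if $\ell$ and $L$ grow with $n$.
\end{remark}

\section{Future Directions and Open Questions}

\paragraph{What is the threshold for longer output lists?}
Put $M=\eps(L+1)$, and suppose that $M>\ell$. Are random RS codes $(1-\eps,\ell,L)$-list-recoverable at every rate
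\[
R<\frac{M-1}{L}\Big(1-\frac{\log\ell}{\log M}\Big)\,?
\]
For $\ell=1$ this is the generalized Singleton bound, and for $\eps=1$ it is the zero-error bound of \cite{BCDZ26}. For $M=2\ell$, in characteristic two, it is Theorem~\ref{thm:main}. We have no proof in general. For short output lists, the exact constant also remains to be found when $\ell$ is not a power of two.

\paragraph{Does the characteristic matter?}
Our converse holds over every field. The positive result relies on standard monomials over $\F_2$ being multilinear. We do not know whether RS codes over prime fields attain the same constant $\kappa_\ell$.

\paragraph{Smaller fields and efficient algorithms?}
Our field size is linear in $n$ but exponential in $L$. It would be interesting to reach the same threshold over fields of size polynomial in $n$ and $L$. Our argument is combinatorial, and it provides neither explicit evaluation points nor a decoding algorithm.

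\end{document}
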